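\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Expect}{\mathbb{E}}
\DeclareMathOperator{\UEP}{\mathbb{P}^{\mathrm{exch}}}
\DeclareMathOperator{\UCP}{\mathbb{P}^{\mathrm{conf}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\kl}{kl}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\HHH}{\mathcal{H}}

\title{Conformal probability of exact tests of randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal martingales are a standard tool for testing the hypothesis of randomness online. For $N$ binary observations, Vovk showed that they can reproduce any test of exchangeability at the price of multiplying its size by at most $N$, and asked for more accurate bounds. This paper shows that a price has to be paid for \emph{every} exact test, and finds the order of the lowest price. Let $1\le r\le N/4$ and $1/\binom Nr\le\epsilon\le1$. Suppose a test has level $\epsilon$, and has conditional size at least $\epsilon/2$ whenever the number of 1s is between $r$ and $N-r$. Then the upper conformal probability of its critical region is at least a constant times
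\[
  \min\left\{1,\ \epsilon\sqrt{\ln\frac Nr\,\ln\frac N{r\epsilon}}\right\},
\]
and some such test attains this order. We also bound, in terms of upper conformal probability, the mixture of the Bernoulli measures under Haldane's improper prior. As a consequence, tests whose size tends to the same positive limit under every nondegenerate Bernoulli measure, such as the runs test, have upper conformal probability tending to~1.
\end{abstract}

\section{Introduction}

The hypothesis of randomness states that the observations are independent and identically distributed. In the batch mode it is usually tested by permutation tests, which are also valid under exchangeability. In the online mode it can be tested by conformal martingales, which turn the observations into independent uniform p-values and bet against their uniformity \cite{VGS}. This paper asks whether the second method can reproduce the first.

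Vovk \cite{Vovk} made the question precise for binary sequences of length $N$. The upper exchangeability probability $\UEP(E)$ of a critical region $E$ is its size as a test of exchangeability. Its upper conformal probability $\UCP(E)$ is the initial capital that a conformal martingale needs in order to reach 1 whenever $E$ happens. His efficiency result \cite[Proposition~6.2]{Vovk} is
\begin{equation}\label{eq:Vovk}
  \UEP(E)\le\UCP(E)\le N\UEP(E),
\end{equation}
and his paper ends with the problem of making it more accurate.

Even the best possible factor in \eqref{eq:Vovk} would describe only the least favourable event. It would leave room for the hope that the tests used in statistics are reproduced at a constant price. We will see that this is not so. The obstacle is a property that such tests are designed to have, exactness: they use up their significance level whatever the number of 1s. Our main result, Theorem~\ref{thm:main} in Section~\ref{sec:exact}, gives the smallest upper conformal probability of an exact test to within an absolute constant factor. For a test of level $\epsilon\ge1/N$ that is exact on all non-constant sequences, it is $\min\{1,\epsilon\ln N\}$. If exactness is only required for frequencies of 1s between $1/4$ and $3/4$, it is $\epsilon\sqrt{\ln(4/\epsilon)}$, provided the level is attainable there. The lower bounds apply to every procedure that acts on conformal p-values, including the conformal CUSUM and Shiryaev--Roberts procedures, and to every nonconformity measure.

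Later work on efficiency has concentrated on specific alternatives, such as change points and Markov chains; see \cite{Vovk-binary,VNG,BR} and \cite[Section~9.2]{VGS}. The best way of betting for a given alternative and a given nonconformity measure is described in \cite{Vovk-BK}, where the choice of the nonconformity measure is left open. On the negative side, Ramdas et al.\ \cite{RRLK} show that supermartingales in the natural filtration are powerless, a result that does not cover conformal martingales. Hallberg Szabadv\'ary \cite{HS1,HS2} studies changes that are invisible to a given nonconformity measure. We know of no earlier improvement of the left inequality in \eqref{eq:Vovk} for exact tests.

Section~\ref{sec:paths} reduces the lower bounds to estimates of correlation between sequences that produce the same p-values. Section~\ref{sec:Haldane} gives the first estimate, which yields a connection with Haldane's prior and also applies to the infinite horizon. Section~\ref{sec:rare} gives a second estimate, for rare events. Section~\ref{sec:scrambled} constructs the tests that match the lower bound.

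Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

\section{Conformal tests and exact tests}\label{sec:exact}

We recall the definitions of \cite{Vovk}. Let $\Omega:=\{0,1\}^N$, let $\Omega_k$ consist of the sequences with $k$ 1s, and let $U_k$ be the uniform probability measure on $\Omega_k$. Then $\UEP(E)=\max_kU_k(E)$. The Bernoulli measure on $\{0,1\}$ with mean $q$ is denoted $B_q$.

A \emph{nonconformity measure} maps each finite sequence $(z_1,\dots,z_n)$ to real scores $(a_1,\dots,a_n)$, in such a way that permuting the observations permutes the scores accordingly. The \emph{identity} nonconformity measure is $a_i:=z_i$. The $n$th p-value is
\[
  p_n:=\frac{|\{i\le n:a_i>a_n\}|+\theta_n|\{i\le n:a_i=a_n\}|}{n},
\]
where the scores are computed from $z_1,\dots,z_n$, and $\theta_1,\theta_2,\dots$ are uniform on $[0,1]$ and independent of each other and of the observations. A \emph{conformal martingale} is $S_n=F(p_1,\dots,p_n)$, where $F\ge0$ is measurable and $\int_0^1F(u_1,\dots,u_{n-1},u)\dd u=F(u_1,\dots,u_{n-1})$ for all $n\ge1$. Finally,
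\[
  \UCP(E):=\inf\{S_0: S_N\ge1\ \text{$\theta$-a.s.\ for every $\omega\in E$}\},
\]
the infimum being over all nonconformity measures and all $F$.

It is convenient to dispense with betting. A \emph{conformal test} is a nonconformity measure together with a Borel set $G\subseteq[0,1]^N$; it rejects when $p:=(p_1,\dots,p_N)\in G$. Its \emph{size} is the Lebesgue measure of $G$, which is its probability of rejection under any exchangeable distribution. It has \emph{power $\gamma$ on $E$} if it rejects with probability at least $\gamma$ under each of the alternatives $U_k(\cdot\mid E)$ with $U_k(E)>0$. Power 1 thus means almost sure rejection of each $\omega\in E$.

\begin{lemma}\label{lem:tests}
$\UCP(E)$ is the infimum of the sizes of the conformal tests that have power 1 on $E$.
\end{lemma}

\begin{proof}
Given $S$, the set $G:=\{u\in[0,1]^N:F(u)\ge1\}$ has measure at most $S_0$. Given $G$, define $F(u_1,\dots,u_n)$ for $n\le N$ by integrating $1_G$ over its last $N-n$ arguments, and stop betting after step $N$.
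\end{proof}

Call $E\subseteq\Omega$ \emph{$(\epsilon,r)$-exact} if
\[
  \UEP(E)\le\epsilon\qquad\text{and}\qquad U_k(E)\ge\epsilon/2\quad\text{for all }r\le k\le N-r.
\]
The factor $1/2$ allows for discreteness. If $\epsilon\binom Nr\ge1$, any test statistic gives such a region: take the $\lfloor\epsilon\binom Nk\rfloor$ most extreme sequences in each $\Omega_k$, resolving ties in any fixed way.

\begin{theorem}\label{thm:main}
Let $r$ be an integer with $1\le r\le N/4$, let $1/\binom Nr\le\epsilon\le1$, and set
\[
  \Psi:=\min\left\{1,\ \epsilon\sqrt{\ln\frac Nr\,\ln\frac N{r\epsilon}}\right\}.
\]
\begin{enumerate}
\item[(a)] A conformal test that has power $\gamma\in(0,1]$ on an $(\epsilon,r)$-exact set has size at least $c\gamma^2\Psi$. In particular, $\UCP(E)\ge c\Psi$ for every $(\epsilon,r)$-exact $E$.
\item[(b)] There is an $(\epsilon,r)$-exact $E$ with $\UCP(E)\le C\Psi$.
\item[(c)] If the test in (a) uses the identity nonconformity measure, its size is at least $c\gamma^2\min\{1,\epsilon\ln\frac N{r\epsilon}\}$.
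\end{enumerate}
\end{theorem}

For example, take $r=\lfloor N/4\rfloor$ and $\epsilon=2^{-N/2}$ with $N$ large. Exponentially small levels are those for which \eqref{eq:Vovk} was intended. Every $(\epsilon,r)$-exact test then loses a factor of order at least $\sqrt N$, and some lose no more. The identity nonconformity measure, which is used in the proof of \eqref{eq:Vovk}, loses a factor of order $N$ on every one of them. So the choice of the nonconformity measure matters even for binary observations.

\begin{remark}
The loss is caused by ties. If the observations are distinct real numbers, the p-values of the identity nonconformity measure determine their ranks, and every rank test is a conformal test. On the other hand, our lower bounds hold in any observation space as soon as the critical region is exact on the sequences formed from some two points.
\end{remark}

\section{Reading the p-values backwards}\label{sec:paths}

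Fix a nonconformity measure. A \emph{state} $(n,j)$ describes $n$ observations of which $j$ are 1s. By equivariance, all 1s receive the same score, all 0s receive the same score, and these scores depend only on the state. Call the state \emph{positive}, \emph{negative}, or \emph{tied} according as the score of 1 is greater than, less than, or equal to that of 0. (States with $j\in\{0,n\}$ can be given any type.)

We now generate the observations from the p-values in reverse order, an idea taken from the standard proof of validity of conformal prediction \cite{VGS}. Let $p_n$ and $\xi_n^k$, for $1\le n\le N$ and $0\le k\le N$, be independent and uniform on $(0,1)$. For each $k$ set $X^k_N:=k$, and for $n=N,\dots,1$ set $X^k_{n-1}:=X^k_n-z^k_n$, where, with $u:=X_n^k/n$,
\begin{equation}\label{eq:rule}
  z^k_n:=
  \begin{cases}
    1_{\{p_n\le u\}}&\text{if $(n,X^k_n)$ is positive}\\
    1_{\{p_n>1-u\}}&\text{if $(n,X^k_n)$ is negative}\\
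    1_{\{\xi^k_n\le u\}}&\text{if $(n,X^k_n)$ is tied.}
  \end{cases}
\end{equation}
We call $\omega^k:=(z^k_1,\dots,z^k_N)$ the \emph{path} from $(N,k)$. Paths from other states are defined in the same way.

\begin{lemma}\label{lem:paths}
For each $k$, the pair $(\omega^k,p)$ is distributed as a sequence drawn from $U_k$ together with its p-values.
\end{lemma}

\begin{proof}
In either model condition on the observations and p-values with indices above $n$. They determine the state $(n,j)$, and $z_n=1$ with probability $u=j/n$. In a positive state, $p_n$ is then uniform on $[0,u]$ if $z_n=1$ and on $[u,1]$ if $z_n=0$. In a negative state the two intervals are $[1-u,1]$ and $[0,1-u]$. In a tied state both are $[0,1]$.
\end{proof}

Thus the same p-values have $N+1$ explanations, and a conformal test has to allow for all of them. It is expensive when they fall into $E$ nearly independently. Write $I_k:=1_{\{\omega^k\in E\}}$, $\epsilon_k:=U_k(E)$, and
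\[
  \Gamma(\alpha,\gamma):=\frac{\alpha(1-\alpha)}{(\gamma-\alpha)^2}.
\]

\begin{lemma}\label{lem:moment}
Suppose a conformal test of size $\alpha$ has power $\gamma>\alpha$ on $E$. Let $K\subseteq\{1,\dots,N\}$, and let $\kappa\ge0$ be a symmetric function such that $\Cov(I_k,I_l)\le\kappa(k,l)\sqrt{\epsilon_k\epsilon_l}$ for $k,l\in K$. If $A\ge0$ and $\sum_{l\in K}\kappa(k,l)/l\le A$ for each $k\in K$ with $\epsilon_k>0$, then $\sum_{k\in K}\epsilon_k/k\le A\,\Gamma(\alpha,\gamma)$.
\end{lemma}

\begin{proof}
Let $Z:=\sum_{k\in K}I_k/k$. From $\sqrt{\epsilon_k\epsilon_l}\le(\epsilon_k+\epsilon_l)/2$ we get $\Var Z\le A\Expect Z$. By Lemma~\ref{lem:paths}, $\Cov(1_G(p),Z)\ge(\gamma-\alpha)\Expect Z$. The Cauchy--Schwarz inequality gives $(\gamma-\alpha)^2(\Expect Z)^2\le\alpha(1-\alpha)A\Expect Z$.
\end{proof}

\begin{remark}
For the identity nonconformity measure, $\omega^0,\dots,\omega^N$ is a uniformly random maximal chain in the Boolean lattice. The probability that such a chain meets a given family is considered in, e.g., \cite{JLL}. The difficulty below is to handle all assignments of types at once.
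\end{remark}

\section{Conformal probability vs Haldane's prior}\label{sec:Haldane}

The left inequality in \eqref{eq:Vovk} implies that $\UCP$ dominates the mixture of the measures $B_q^N$ under any proper prior. In fact it also controls the mixture under the prior $\mathrm{d}q/(q(1-q))$, named after Haldane \cite{Haldane}, whose mass is infinite.

\begin{proposition}\label{prop:Haldane}
If a conformal test of size $\alpha$ has power $\gamma>\alpha$ on $E\subseteq\Omega$, then
\begin{equation}\label{eq:Haldane}
  \int_0^1B^N_q(E)\frac{\mathrm{d}q}{q(1-q)}\le32\,\Gamma(\alpha,\gamma).
\end{equation}
In particular, for any $E$ the integral is at most $32\UCP(E)/(1-\UCP(E))$.
\end{proposition}

The bound does not involve $N$, and so Fatou's lemma gives the following.

\begin{corollary}\label{cor:asymptotic}
Let $\epsilon>0$, and let $E_N\subseteq\{0,1\}^N$ satisfy $\liminf_NB_q^N(E_N)\ge\epsilon$ for all $q\in(0,1)$. If conformal tests of sizes $\alpha_N$ have power $\gamma$ on $E_N$, then $\liminf_N\alpha_N\ge\gamma$. In particular, $\UCP(E_N)\to1$.
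\end{corollary}

Size $\gamma$ and power $\gamma$ can be achieved by ignoring the data. The corollary applies to the runs test \cite{WW} at any fixed level, and to any other test calibrated by a continuous limit distribution that does not depend on $q$.

\begin{example}
An infinite horizon does not help. Let $E\subseteq\{0,1\}^\infty$ be the event that the first ten waiting times for a 1 are finite and strictly decreasing. Then $B_q^\infty(E)\le1/10!$ for all $q$, and $B_q^\infty(E)\to1/10!$ as $q\downarrow0$. We claim that no conformal martingale with $S_0<1$ satisfies $\sup_nS_n\ge1$ $\theta$-a.s.\ on $E$.

Suppose one does. Fix $\lambda\in(S_0,1)$ and $\gamma\in(S_0/\lambda,1)$. By Ville's inequality, the test rejecting when $\max_{n\le N}S_n>\lambda$ has size at most $S_0/\lambda$. Let $E_N$ be the set of sequences that it rejects with probability at least $\gamma$. The sets $E_N$ increase, and their union contains $E$. By \eqref{eq:Haldane} and monotone convergence, $\int_0^1B_q^\infty(E)\dd q/q<\infty$, which is false.
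\end{example}

The proposition rests on a bound for the maximal correlation of two paths. The induction resembles tensorization of maximal correlation \cite{Witsenhausen}, but here the steps are dependent, and the paths can merge and become perfectly correlated from then on.

\begin{lemma}\label{lem:correlation}
Consider paths from $(n,a)$ and $(n,b)$ that use the same p-values and independent variables $\xi$. If $f$ is a function of the first and $g$ of the second, then
\[
  \Cov(f,g)\le\sqrt{W(n,a,b)\Var f\Var g},
  \qquad
  W(n,a,b):=\frac{2an}{(b+1)(n-b+1)}.
\]
\end{lemma}

\begin{proof}
We use induction in $n$. The claim is trivial when one of the paths is deterministic, which covers $n\le1$. So let $1\le a,b\le n-1$, and write $\bar b:=n-b$ and $W:=W(n,a,b)$. Since $\max(b,\bar b)+1\le n$, we have $W\ge2a/(\min(b,\bar b)+1)$. There is nothing to prove if $W\ge1$, and so we may assume $b,\bar b\ge2a$.

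Let $z,z'$ be the $n$th bits of the two paths, with joint distribution $\mu_{ij}$ and marginals $\mu_i,\mu'_j$. Set $\bar f:=\Expect(f\mid z)$, $\bar g:=\Expect(g\mid z')$, and
\[
  \phi_i:=\sqrt{\mu_i\Var(f\mid z=i)},\qquad\psi_j:=\sqrt{\mu'_j\Var(g\mid z'=j)}.
\]
Then $\Var f=\Var\bar f+|\phi|^2$ and $\Var g=\Var\bar g+|\psi|^2$. Given $(z,z')=(i,j)$, the remaining bits form paths from $(n-1,a-i)$ and $(n-1,b-j)$, each of them uniformly distributed. The inductive assumption gives
\begin{equation}\label{eq:induction}
  \Cov(f,g)\le\Cov(\bar f,\bar g)+\sqrt W\sum_{i,j}M_{ij}\phi_i\psi_j,
  \quad
  M_{ij}:=\mu_{ij}\sqrt{\frac{W(n-1,a-i,b-j)}{\mu_i\mu'_jW}}.
\end{equation}
With the marginals fixed, the right-hand side is an affine function of $\mu_{11}\in[0,a/n]$, so it suffices to bound it at the endpoints. Swapping 0s and 1s in the second path interchanges the endpoints and preserves the function $W$. We may therefore take $\mu_{11}=a/n$, $\mu_{10}=0$, $\mu_{01}=d/n$, and $\mu_{00}=\bar b/n$, where $d:=b-a\ge b/2$.

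The squared correlation of $z$ and $z'$ is then $a\bar b/(b(n-a))\le a/b\le W$. By \eqref{eq:induction} and the Cauchy--Schwarz inequality, it remains to show that $M$ has operator norm at most 1. With $x:=(\bar b-1)/n$ and $y:=(b-1)/n$ we have $M_{10}=0$ and
\[
  M_{00}^2=\frac{\bar b+y}{n-a},\qquad
  M_{01}^2=\frac{d^2(1+x/b)}{b(n-a)},\qquad
  M_{11}^2=\frac{(a-1)(1+x/b)}{b}.
\]
Put $s:=1-(a-1)x/b\in[0,1]$. Both $1-M_{00}^2=(d-y)/(n-a)$ and $1-M_{11}^2=(d+s)/b$ are positive. A triangular matrix of this kind has norm at most 1 when $M_{01}^2\le(1-M_{00}^2)(1-M_{11}^2)$. This condition holds because
\begin{align*}
  (d-y)(d+s)-d^2(1+x/b)&=d\Bigl(1-y-\frac{b-1}{b}x\Bigr)-sy\\
  &\ge d(1-x-y)-y=\frac{2d-b+1}{n}>0.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:Haldane}]
Lemma~\ref{lem:correlation} gives
\begin{equation}\label{eq:far}
  \Cov(I_k,I_l)\le2\sqrt{k/l}\,\sqrt{\epsilon_k\epsilon_l},\qquad1\le k\le l\le N/2
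\end{equation}
(the case $k=l$ is trivial). Each of the sums $\sum_{l\le k}(kl)^{-1/2}$ and $\sum_{l>k}k^{1/2}l^{-3/2}$ is at most 2. Hence Lemma~\ref{lem:moment} applies with $A=8$:
\begin{equation}\label{eq:harmonic}
  \sum_{1\le k\le N/2}\frac{\epsilon_k}{k}\le8\,\Gamma(\alpha,\gamma).
\end{equation}
Swapping 0s and 1s gives the same bound with $\epsilon_{N-k}$ in place of $\epsilon_k$. The two constant sequences are rejected with probability $\alpha<\gamma$, and so are not in $E$. The integral in \eqref{eq:Haldane} therefore equals $\sum_{k=1}^{N-1}\epsilon_kN/(k(N-k))$, and $N/(k(N-k))\le2/\min(k,N-k)$. The last statement follows from Lemma~\ref{lem:tests}.
\end{proof}

\section{Rare events}\label{sec:rare}

Inequality \eqref{eq:far} is useful only when $l/k$ is large. Rare events become nearly disjoint already when $l/k$ is close to 1, and this improves \eqref{eq:harmonic}. In this section $\beta:=1$ if the nonconformity measure is the identity, and $\beta:=2$ otherwise.

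\begin{proposition}\label{prop:rare}
Let $1\le r\le N/4$, $\epsilon\in(0,1]$, and $\UEP(E)\le\epsilon$. If a conformal test of size $\alpha$ has power $\gamma>\alpha$ on $E$, then
\[
  \left(1+\frac{\ln(1/\epsilon)}{\ln(N/r)}\right)^{1/\beta}\sum_{r\le k\le0.3N}\frac{U_k(E)}{k}\le C\,\Gamma(\alpha,\gamma).
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (c)]
We may assume $\alpha\le\gamma/2$, so that $\Gamma(\alpha,\gamma)\le4\alpha/\gamma^2$. For an $(\epsilon,r)$-exact $E$, the sum in Proposition~\ref{prop:rare} is at least $(\epsilon/2)\ln(0.3N/r)\ge c\epsilon\ln(N/r)$, since $N/r\ge4$. Both claims follow.
\end{proof}

The main step towards Proposition~\ref{prop:rare} is the next lemma.

\begin{lemma}\label{lem:rare}
Let $1\le k<l\le0.3N$, $\epsilon_k>0$, and $\delta:=1-k/l$. Then
\[
  \Prob(I_k=I_l=1)\le C\sqrt{\epsilon_k\epsilon_l}\,\exp\left(-c\,\delta^\beta\,\frac{\ln(1/\epsilon_k)}{\ln(N/k)}\right).
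\]
\end{lemma}

For product measures, inequalities of this kind follow from hypercontractivity, whose connection with relative entropy is well known \cite{AG,CCE}. We also use entropy. The idea is that information spent on steering one path into $E$ is partly wasted on the other for as long as the paths stay apart, and that bringing them together wastes information too.

\subsection*{One step}

We write $\KL$ for relative entropy and $\kl(s\|u):=\KL(B_s\|B_u)$.

\begin{lemma}\label{lem:step}
Under a probability measure $P$, let $z,z'$ be bits with means $0<u<u'\le0.45$ that are nested ($z\le z'$), disjoint ($zz'=0$), or independent. Let $Q$ be a probability measure with $D:=\KL(Q\|P)<\infty$, under which their means are $s,s'$. Set
\[
  \ell:=2D-\kl(s\|u)-\kl(s'\|u'),\qquad g:=u'-u,\qquad\sigma:=g/u'.
\]
Let $v:=g$ in the nested case and $v:=u'$ otherwise. Then
\begin{gather}
  D\le C(\ell/\sigma)\ln(1/u),\label{eq:step1}\\
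  |s-u|\le C\bigl(\sqrt{u\ell/\sigma}+\ell/\sigma\bigr),\qquad s\le C(u+\ell/\sigma),\label{eq:step2}\\
  |s'-s-g|\le C\bigl(\sqrt{v\ell}+\ell\bigr),\qquad Q(z\ne z')\le C(v+\ell).\label{eq:step3}
\end{gather}
\end{lemma}

\begin{proof}
Expectations and $L^2$ norms refer to $P$. Let $\phi:=\mathrm{d}Q/\mathrm{d}P$, $x:=\sqrt{\Expect(\phi\mid z)}$, and $y:=\sqrt{\Expect(\phi\mid z')}$. Relative entropy dominates squared Hellinger distance, so
\[
  D-\kl(s\|u)=\Expect\phi\ln(\phi/x^2)\ge\|\sqrt\phi-x\|^2,
\]
and similarly for $y$. Hence $\|\sqrt\phi-x\|^2\le\ell$ and $\|x-y\|^2\le2\ell$.

Let $\rho$ be the absolute value of the correlation of $z$ and $z'$. In the nested case $\rho\le\sqrt{u/u'}\le1-\sigma/2$, and otherwise $\rho\le0.45/0.55$. We have $\|x-y\|^2\ge(1-\rho)(\Var x+\Var y)$. Also $\|x-1\|^2=2(1-\Expect x)\le2\Var x$, and likewise for $y$. Therefore
\begin{equation}\label{eq:Hellinger}
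  \|x-1\|^2+\|y-1\|^2\le
  \begin{cases}8\ell/\sigma&\text{in the nested case}\\22\ell&\text{otherwise.}\end{cases}
\end{equation}
Since $x^2\le1/u$ and $w\ln w-w+1\le C(1+\ln^+w)(\sqrt w-1)^2$ for $w\ge0$, we get $\kl(s\|u)\le C\|x-1\|^2\ln(1/u)$. Together with $D\le\kl(s\|u)+\ell$ this gives \eqref{eq:step1}.

Next, $|\sqrt s-\sqrt u|\le\|x-1\|$ and $|\sqrt{s'}-\sqrt{u'}|\le\|y-1\|$. By \eqref{eq:Hellinger} this gives \eqref{eq:step2}, and also \eqref{eq:step3} outside the nested case.

In the nested case the event $\{z\ne z'\}$ has $P$-probability $g$ and $Q$-probability $s'-s$. On it $x$ equals its value $x_0$ on $\{z=0\}$. Restricting $\sqrt\phi$ and $x$ to this event gives $|\sqrt{s'-s}-x_0\sqrt g|\le\sqrt\ell$. By \eqref{eq:Hellinger}, $g(x_0-1)^2\le8\ell u'/(1-u)\le8\ell$. So $|\sqrt{s'-s}-\sqrt g|\le4\sqrt\ell$, which implies \eqref{eq:step3}.
\end{proof}

\subsection*{Whole paths}

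\begin{proof}[Proof of Lemma~\ref{lem:rare}]
Set $q:=k/N$, $q':=l/N$, $t:=\ln(1/q)>1$, $L:=\ln(1/\epsilon_k)$, and $J:=L/t$. Notice that
\begin{equation}\label{eq:J}
  L\le\ln\binom Nk\le k(1+t)\le2kt,\quad\text{so that}\quad J\le2k.
\end{equation}
Assume that $H:=\{I_k=I_l=1\}$ has positive probability. Let $Q:=\Prob(\cdot\mid H)$, and define $\Lambda\ge0$ by $\Prob(H)=\sqrt{\epsilon_k\epsilon_l}\,e^{-\Lambda/2}$. It suffices to prove $\Lambda\ge c\delta^\beta J$ when $\delta^\beta J$ exceeds a large absolute constant.

Let $\HHH_n$ be generated by all $p_i$ and $\xi_i^j$ with $i>n$. We run time from $N$ down to 0. The quantities $u_n:=X^k_n/n$, $u'_n:=X^l_n/n$, and $g_n:=u'_n-u_n$ are $\HHH_n$-measurable. Compare the conditional distributions of $(p_n,\xi_n^0,\dots,\xi_n^N)$ given $\HHH_n$ under $Q$ and $\Prob$, and define $D_n,s_n,s'_n,\ell_n$ for the bits $z^k_n,z^l_n$ by the formulas of Lemma~\ref{lem:step}. We always have $\ell_n\ge0$.

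By the chain rule, $\Expect_Q\sum_nD_n=\ln(1/\Prob(H))$. By the chain rule and convexity of $\kl$, $\Expect_Q\sum_n\kl(s_n\|u_n)$ is at least the entropy of the $Q$-distribution of $\omega^k$ relative to $U_k$. The latter is at least $\ln(1/\epsilon_k)$, since $Q(\omega^k\in E)=1$. The same holds for $l$, and therefore
\begin{equation}\label{eq:budget}
  \Expect_Q\sum_{n=1}^N\ell_n\le\Lambda.
\end{equation}

Call a time $n$ \emph{good} if both $u_n/q$ and $g_n/(\delta q')$ lie in $(1/2,3/2)$. Both ratios equal 1 at time $N$. At a good time $0<u_n<u'_n\le1.5q'\le0.45$, and by \eqref{eq:rule} the two bits are nested, disjoint, or independent. So Lemma~\ref{lem:step} applies, with $\sigma\ge\delta/3$ and $\ln(1/u_n)\le2t$. For the identity nonconformity measure the bits are always nested, and so in all cases $v\le1.5\,\delta^{2-\beta}q'$.

Let $m:=\lfloor J/(9q)\rfloor$. Then $m\le N$ by \eqref{eq:J}; and since $J$ is large, $m\ge1$ and $qm\ge J/18$. Let $T$ be the event that all times in $[m,N]$ are good. Let $\tau$ be the largest time in $[m,N]$ that is not good, with $\tau:=m$ on $T$. This is a stopping time for the backward filtration.

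We first bound $Q(T^c)$. Let $V_n$ be either of the two ratios, and set $h:=\delta^\beta q$. Since $u_{n-1}-u_n=(u_n-z^k_n)/(n-1)$, and similarly for $u'$, we have $V_{n-1}-V_n=\eta_n/(n-1)$, where $\eta_n$ is $(u_n-z_n^k)/q$ or $(g_n-z_n^l+z_n^k)/(\delta q')$. At good times \eqref{eq:step2} and \eqref{eq:step3} give
\[
  |\Expect_Q(\eta_n\mid\HHH_n)|\le C\Bigl(\sqrt{\ell_n/h}+\ell_n/h\Bigr),
  \qquad
  \Var_Q(\eta_n\mid\HHH_n)\le C\bigl(1/h+\ell_n/h^2\bigr).
\]
Split $V_\tau-1$ into its predictable and martingale parts. Bound the first by the Cauchy--Schwarz inequality and the second in $L^2$, using \eqref{eq:budget} and $\sum_{n>m}(n-1)^{-2}\le2/m$. With $Y:=hm\ge\delta^\beta J/18$ we obtain
\[
  \Expect_Q|V_\tau-1|\le C\left(\sqrt{\frac\Lambda Y}+\frac\Lambda Y+\sqrt{\frac1Y+\frac\Lambda{Y^2}}\right).
\]
Outside $T$, one of the two ratios has $|V_\tau-1|\ge1/2$. As $Y$ is large, Markov's inequality shows that either $\Lambda\ge cY$, and we are done, or $Q(T)\ge1/2$. Assume the latter.

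On $T$ we have
\[
  \ln\binom m{X^k_m}\le X^k_m\bigl(1+\ln(1/u_m)\bigr)\le4.5\,qmt\le L/2.
\]
Let $T^*:=T\cap\{\Prob(I_k=1\mid\HHH_m)>0\}$, so that $Q(T^*)=Q(T)$. Given $\HHH_m$, the first $m$ bits of $\omega^k$ are uniform under $\Prob$ over $\binom m{X^k_m}$ possibilities. Hence $\Prob(I_k=1\mid\HHH_m)\ge e^{-L/2}$ on $T^*$, and so $\Prob(T^*)\le e^{-L/2}$. Since $T^*\in\HHH_\tau$, the chain rule up to time $\tau$, \eqref{eq:step1}, and \eqref{eq:budget} give
\[
  \frac L4-\ln2\le\kl\bigl(Q(T^*)\,\|\,\Prob(T^*)\bigr)\le\Expect_Q\sum_{n>\tau}D_n\le\frac{Ct\Lambda}{\delta}.
\]
As $L\ge J$ is large, $\Lambda\ge c\delta J\ge c\delta^\beta J$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rare}]
Now let $J:=\ln(1/\epsilon)/\ln(N/r)$. If $J\le1$, use \eqref{eq:harmonic}. Otherwise let $K$ be the set of integers in $[r,0.3N]$. For $k\in K$ with $\epsilon_k>0$, \eqref{eq:J} gives $J\le\ln(1/\epsilon_k)/\ln(N/k)\le2k$. Taking the geometric mean of the bounds in \eqref{eq:far} and Lemma~\ref{lem:rare}, we can use in Lemma~\ref{lem:moment} the symmetric function given by
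\[
  \kappa(k,l):=C(k/l)^{1/4}\exp\bigl(-c(1-k/l)^\beta J\bigr),\qquad k\le l.
\]
Fix $k\in K$ with $\epsilon_k>0$. The terms of $\sum_l\kappa(k,l)/l$ with $k/2\le l\le2k$ contribute at most
\[
  \frac Ck\sum_{i\ge0}\exp\bigl(-c(i/k)^\beta J\bigr)\le C\bigl(1/k+J^{-1/\beta}\bigr)\le CJ^{-1/\beta}.
\]
The other terms contribute at most $Ce^{-cJ}$. So we can take $A=CJ^{-1/\beta}$.
\end{proof}

\section{Scrambled nonconformity measures}\label{sec:scrambled}

It remains to prove Theorem~\ref{thm:main}(b). By part (c), the identity nonconformity measure will not do in general. We need one that makes paths merge quickly, so that a single bet serves many values of $k$.

Declare each state positive or negative by tossing a fair coin, independently of everything else. (In a positive state the scores are $z_i$, and in a negative state they are $-z_i$.) Probabilities in this section refer to both the coins and the p-values. A step of \eqref{eq:rule} is now a nondecreasing random map $j\mapsto j-\zeta_n(j)$ from $\{0,\dots,n\}$ to $\{0,\dots,n-1\}$, where $\zeta_n(j)$ is a bit with mean $j/n$. These maps are independent for different $n$. Call $(m,j)$ \emph{visited} if $X^k_m=j$ for some $k$.

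\subsection*{Visited states}

The next lemma uses the standard duality for coalescing random walks \cite{Arratia}. The dual walks here are P\'olya urns; a coalescing system of these is studied in \cite{Urban}.

\begin{lemma}\label{lem:visited}
Let $j$ and $w$ be integers with $1\le j\le3m/4$ and $1\le w\le\min(m,N-m)$. Then $(m,j)$ is visited with probability at most $C\sqrt{m/(jw)}$.
\end{lemma}

\begin{proof}
Run time forwards. Set $Y_m:=j$ and $Y_n:=Y_{n-1}+\zeta_n(Y_{n-1})$, and define $Y'$ in the same way starting from $Y'_m:=j+1$. By induction, the path from $(n,i)$ has at least $j$ 1s among its first $m$ bits if and only if $i\ge Y_n$. Similarly, it has at least $j+1$ if and only if $i\ge Y'_n$. So $(m,j)$ is visited if and only if $\Delta_n:=Y'_n-Y_n$ is positive at $n=N$. The process $\Delta$ starts from 1, has increments in $\{-1,0,1\}$, and is absorbed at 0. Moreover, $\Delta_n/(n+1)$ is a martingale.

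Let $m<n\le2m$ and $\Delta_{n-1}>0$, and put $u:=Y_{n-1}/n$ and $u':=Y'_{n-1}/n$. Then $u\ge j/(2m)$ and $1-u\ge(m-j)/(2m)\ge j/(6m)$. With probability $1/2$ the two states have opposite types, in which case the two bits differ with probability $\min(u+u',2-u-u')\ge\min(u,1-u)$. Hence $\Delta$ moves with conditional probability at least $\rho:=j/(12m)$. Since its drift is nonnegative, the drift of $\Delta^2$ is at least $\rho$.

We may assume $\rho w\ge1$. Let $h:=\lceil\sqrt{\rho w}\rceil+1$, and let $\tau$ be the first time $\Delta$ reaches $\{0,h\}$, or $m+w$ if that is earlier. Optional stopping gives $\Expect\Delta_\tau\le2$ and $\rho\Expect(\tau-m)\le\Expect\Delta_\tau^2\le2h$. Therefore
\[
  \Prob(\Delta_N>0)\le\Prob(\Delta_\tau=h)+\Prob(\tau=m+w)\le\frac2h+\frac{2h}{\rho w}\le\frac C{\sqrt{\rho w}}.\qedhere
\]
\end{proof}

\subsection*{Construction of the test}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
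Since $\UCP\le1$, we may assume $\epsilon\le1/2$. Let $t:=\ln(N/r)$ and $L:=\ln(1/\epsilon)$; as in \eqref{eq:J}, $L\le2rt$. All intervals below are intervals of integers.

A \emph{block} is a triple $(K,m,I)$, with $m\le N$, such that
\begin{equation}\label{eq:block}
  \Prob(X^k_m\in I)\ge1/2\ \text{ for all }k\in K,
  \qquad
  \binom mj\ge1/\epsilon\ \text{ for all }j\in I.
\end{equation}
Its \emph{cost} is the expected number of $j\in I$ for which $(m,j)$ is visited. We will find blocks of total cost at most $C(t+\sqrt{tL})$ whose sets $K$ cover $[r,N/2]$.

Let us first check that this suffices. For each block and each $j\in I$, mark $\lceil2\epsilon\binom mj\rceil\le3\epsilon\binom mj$ of the sequences of length $m$ that have $j$ 1s. Let $E'$ consist of the elements of $\Omega$ that begin with a marked sequence. By \eqref{eq:block}, $U_k(E')\ge\epsilon$ for $r\le k\le N/2$. Whether $(m,j)$ is visited is independent of the path from $(m,j)$, which is uniform. So the probability that some $\omega^k$ is in $E'$ is at most $3\epsilon$ times the total cost.

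Swapping 0s and 1s preserves the distribution of the set of paths. Hence the same bound holds for the image $E''$ of $E'$ under this swap. For some outcome of the coins, therefore, the set
\[
  G:=\{p:\omega^k\in E'\cup E''\text{ for some }k\}
\]
has measure at most $C\epsilon(t+\sqrt{tL})\le C\epsilon\sqrt{t(t+L)}$. By Lemma~\ref{lem:paths}, it defines a conformal test of power 1 on $E'\cup E''$. Keeping $\lfloor\epsilon\binom Nk\rfloor$ elements of $E'\cup E''$ in each $\Omega_k$ with $r\le k\le N-r$, and no others, gives the required $E$.

To construct the blocks, consider $a=r,2r,4r,\dots$ with $a\le N/2$. Set $t_a:=\ln(N/a)$ and $b:=8(1+L/t_a)$. If $a\ge4b$, take
\[
  K:=[a,\min(2a,N/2)],\qquad m:=\lceil bN/a\rceil,\qquad I:=[b/2,\min(6b,3m/4)].
\]
Then $m\le2bN/a\le N/2$. For $k\in K$, the hypergeometric variable $X^k_m$ has mean $\mu\in[b,4b]$, with $\mu\le m/2$, and variance at most $\mu$. By Chebyshev's inequality it is within $\mu/2$ of $\mu$, and hence in $I$, with probability at least $1/2$. For $j\in I$, both $j$ and $m-j$ are at least $j_0:=\lceil b/2\rceil\le b$, and so
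\[
  \binom mj\ge\binom m{j_0}\ge(m/j_0)^{j_0}\ge(N/a)^{b/2}\ge1/\epsilon.
\]
Thus \eqref{eq:block} holds. By Lemma~\ref{lem:visited} with $w=m$, the cost is at most $C\sqrt b$. The numbers $t_a$ lie between $\ln2$ and $t$ and are spaced $\ln2$ apart, so these costs add up to at most $C(t+\sqrt{tL})$.

It remains to deal with the values of $a$ for which $a<4b$, if there are any. Take the largest of them and set $x:=a/r$. Then $t/t_a\le1+\log_2x$, and $L\le2rt$ gives $x<32(3+2\log_2x)$. Hence $x\le C$, $t/t_a\le C$, and $a\le C(1+L/t)$. The counts not yet covered lie in $[r,R]$, where $R:=\min(2a,\lfloor N/2\rfloor)$ satisfies
\[
  R\le Cr,\qquad R\le C(1+L/t).
\]
It suffices to cover them at cost $C\sqrt R$.

The block with $m:=N$ and $K=I:=[r,\min(r+31,R)]$ costs at most 32. For $i=32,64,\dots$ with $r+i\le R$, let $w:=\lfloor iN/(50R)\rfloor$ and take
\[
  K:=[r+i,\min(r+2i,R)],\qquad m:=N-w,\qquad I:=[r+i/2,\min(r+2i,R)].
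\]
Here $1\le w\le N/50$ and $w\ge iN/(100R)$. For $k\in K$, the number $k-X^k_m$ is nonnegative and has mean at most $i/50$. Markov's inequality gives the first condition in \eqref{eq:block}.

For the second, let $j\in I$. The coefficient $\binom Ns$ is at least twice $\binom N{s-1}$ when $s\le N/3$. Since $r+i/8\le N/3$ and $r+i/8\le j\le N/2$, we get $\binom Nj\ge2^{i/8}\binom Nr$. On the other hand,
\[
  \binom mj\Big/\binom Nj\ge(1-2w/N)^j\ge e^{-4wj/N}\ge e^{-0.08i}\ge2^{-i/8}.
\]
So $\binom mj\ge\binom Nr\ge1/\epsilon$. Finally, $j\le3m/4$ and $jw/m\ge ri/(100R)\ge ci$. By Lemma~\ref{lem:visited} the block costs at most $C\sqrt i$, and the sum over $i$ is at most $C\sqrt R$.
\end{proof}

\section{Conclusion}

For binary observations, the gap between exchangeability probability and conformal probability is not confined to specially designed events. Theorem~\ref{thm:main} bounds it from below for every exact test, and the order of the bound cannot be improved.

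Several questions remain. The constants in the theorem have not been optimized, and the bound on convergence to 1 that Proposition~\ref{prop:Haldane} provides for exact tests is only logarithmic in $N$. The cheapest tests that we construct are artificial, and we have not found the order of $\UCP$ for specific classical tests at small levels. Finally, \cite{Vovk} mentions a variant of conformal probability in which $S_N\ge1$ is required only in expectation over $\theta$. Our lower bounds cover the requirement that $S_N\ge1$ with a fixed positive probability, but not that variant, which allows very large gains with very small probabilities.

\begin{thebibliography}{99}

\bibitem{AG} R.~Ahlswede and P.~G\'acs. Spreading of sets in product spaces and hypercontraction of the Markov operator. \emph{Annals of Probability}, 4:925--939, 1976.

\bibitem{Arratia} R.~Arratia. \emph{Coalescing Brownian Motions on the Line}. PhD thesis, University of Wisconsin, Madison, 1979.

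\bibitem{BR} S.~Bhattacharyya and A.~Ramdas. Optimal distribution-free sequential change detection with conformal martingales. arXiv:2609.27179, 2026.

\bibitem{CCE} E.~A. Carlen and D.~Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities. \emph{Geometric and Functional Analysis}, 19:373--405, 2009.

\bibitem{Haldane} J.~B.~S. Haldane. A note on inverse probability. \emph{Proceedings of the Cambridge Philosophical Society}, 28:55--61, 1932.

\bibitem{HS1} J.~Hallberg Szabadv\'ary. Conformal blindness: A note on $A$-cryptic change-points. arXiv:2601.01147, 2026.

\bibitem{HS2} J.~Hallberg Szabadv\'ary. Information-geometric blind spots of conformal test martingales. arXiv:2610.23131, 2026.

\bibitem{JLL} J.~R. Johnson, I.~Leader, and E.~Long. Correlation for permutations. arXiv:1909.03770, 2019.

\bibitem{RRLK} A.~Ramdas, J.~Ruf, M.~Larsson, and W.~M. Koolen. Testing exchangeability: Fork-convexity, supermartingales and e-processes. \emph{International Journal of Approximate Reasoning}, 141:83--109, 2022.

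\bibitem{Urban} \'A.~Urb\'an. The P\'olya web. Preprint.

\bibitem{Vovk} V.~Vovk. Testing randomness. arXiv:1906.09256. Journal version: Testing randomness online. \emph{Statistical Science}, 36:595--611, 2021.

\bibitem{Vovk-binary} V.~Vovk. Conformal testing in a binary model situation. \emph{Proceedings of Machine Learning Research}, 152:131--150, 2021.

\bibitem{Vovk-BK} V.~Vovk. An optimality property of the Bayes--Kelly algorithm. arXiv:2402.03035, 2024.

\bibitem{VGS} V.~Vovk, A.~Gammerman, and G.~Shafer. \emph{Algorithmic Learning in a Random World}. Springer, Cham, second edition, 2022.

\bibitem{VNG} V.~Vovk, I.~Nouretdinov, and A.~Gammerman. Conformal testing: Binary case with Markov alternatives. arXiv:2111.01885, 2021.

\bibitem{WW} A.~Wald and J.~Wolfowitz. On a test whether two samples are from the same population. \emph{Annals of Mathematical Statistics}, 11:147--162, 1940.

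\bibitem{Witsenhausen} H.~S. Witsenhausen. On sequences of pairs of dependent random variables. \emph{SIAM Journal on Applied Mathematics}, 28:100--113, 1975.

\end{thebibliography}

\end{document}
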